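# A Short Convergence Proof for Extended and Constrained Cimmino-type Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Petra, Popa and Schnörr extended Cimmino's reflection method to inconsistent systems and combined it with a constraining function. We give short, self-contained proofs of their convergence theorems, for matrices of rank at least two without zero rows or columns. In the first part, a trace computation and the normal equations yield an error identity, from which convergence of the extended algorithm follows. In the second part, one chain of inequalities proves convergence of the constrained extended algorithm, for any nonexpansive idempotent constraining function whose image contains a least squares solution. The same argument removes the strict nonexpansivity hypothesis from their theorem on the constrained algorithm without extension.

**Keywords:** Cimmino Extended algorithm, constraining functions, inconsistent least squares problems, Fejér monotonicity

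**MS Classification:** 65F10, 65F20

## 1 Introduction

Discrete models of tomography lead to large linear systems $Ax=b$, where the real $m\times n$ matrix $A$ is often rank-deficient. Noisy data usually leave no exact solution, so one considers the least squares problem

$$\min_x\|Ax-b\| \tag{1}$$

and looks for a solution that respects prior information, such as bounds on the pixel values.

Cimmino's method [3] solves only a weighted version of (1) in general, and it ignores such information. Petra, Popa and Schnörr [8] addressed both points. They corrected the right-hand side by a second iteration, as Popa [9, 10] had done for Kaczmarz's method. They also applied a constraining function after each step, following Koltracht and Lancaster [6]. Their results culminate in the convergence theorem for the *Constrained Cimmino Extended* algorithm [8, Th. 7]. In the unconstrained case they also identify the limit [8, Th. 3]. We prove both theorems under the original hypotheses.

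In [8], the unconstrained theorem is reached by decomposing powers of the iteration matrix, summing a Neumann series, recognizing a generalized inverse of $A$, and estimating a convolution sum. For the constrained theorem, the authors state that four further lemmas, proved for Kaczmarz's method in [11], carry over. Nicola, Petra, Popa and Schnörr [7] later developed extending and constraining for a general class of linear iterations. Censor, Pantelimon and Popa [2] gave a short argument for constrained iterations. It requires strictly nonexpansive (or paracontracting) step maps with a common fixed point, and the step maps of the extended algorithm need not have one.

Our simplification is to compare the iterates with an *arbitrary* least squares solution from the outset. The normal equations then give the error of one step exactly (Lemma 2). No limit formula, generalized inverse or convergence theorem for a simpler algorithm is needed. The whole proof of [8, Th. 7] consists of Lemma 1, Lemma 2 and the proof of Theorem 2.

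The general devices involved are known:

- The spectral view of Cimmino's matrix is standard; see [12] for a recent treatment of nonsingular systems.
- For the unconstrained iterates and one particular solution, the error identity is [8, (51)], which follows [10].
- Adding the tail of a summable error to a distance is the usual device for quasi-Fejér sequences [4].
- The accumulation point argument is the classical one for paracontractions, see [5] and [2, Prop. 2]. It is also known that only one factor of a composition needs to be strict, see [1, Ch. 2].

We invoke no result from these works. Beyond elementary linear algebra, we use only the spectral theorem for symmetric matrices and the Bolzano–Weierstrass theorem.

We keep the notation of [8]. Thus $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $\mathcal N$ and $\mathcal R$ denote null space and range, $P_{\mathcal S}$ is the orthogonal projection onto $\mathcal S$, and $\mathcal I(C)$ is the image of a map $C$. The rows and columns of $A$, written as column vectors, are $A_i$ and $A^j$. Throughout we assume

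$$A_i\ne0\ \ (i=1,\dots,m),\qquad A^j\neq0\ \ (j=1,\dots,n),\qquad \operatorname{rank}(A)\ge2 . \tag{2}$$

The solution set of (1) is $LSS(A,b)$. Its element of minimal norm, $x_{LS}$, lies in $\mathcal R(A^T)$. The normal equations read

$$z\in LSS(A,b)\iff b-Az\in\mathcal N(A^T)\iff Az=P_{\mathcal R(A)}(b). \tag{3}$$

## 2 Cimmino's iteration matrices revisited

Choose weights $\omega_1,\dots,\omega_m>0$ with sum $\omega$, and $\alpha_1,\dots,\alpha_n>0$ with sum $\alpha$. One Cimmino step for $Ax=b$ is the map $x\mapsto Tx+Rb$, where

$$R=\frac2\omega A^TD^2,\qquad T=I-RA,\qquad D=\operatorname{diag}\Big(\frac{\sqrt{\omega_i}}{\|A_i\|}\Big). \tag{4}$$

One Cimmino step for $A^Ty=0$ is the map $y\mapsto\mathfrak Ty$, where

$$\mathfrak T=I-\frac2\alpha A\mathfrak D^2A^T,\qquad \mathfrak D=\operatorname{diag}\Big(\frac{\sqrt{\alpha_j}}{\|A^j\|}\Big). \tag{5}$$

**Lemma 1** *If $A$ satisfies (2), there is $q\in[0,1)$ such that the following hold.*

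*(i) $T$ is the identity on $\mathcal N(A)$, and maps $\mathcal R(A^T)$ into itself with norm at most $q$.*

*(ii) $\|Tu\|\le\|u\|$ for all $u\in\mathbb R^n$, with equality only if $Au=0$.*

*(iii) $\mathfrak T$ is the identity on $\mathcal N(A^T)$, and maps $\mathcal R(A)$ into itself with norm at most $q$.*

**Proof.** We have $T=I-2M$ with $M=\frac1\omega(DA)^T(DA)$. The matrix $M$ is symmetric positive semidefinite, has null space $\mathcal N(A)$, and has trace $\frac1\omega\sum_i\omega_i=1$. Counted with multiplicity, it has $\operatorname{rank}(A)\ge2$ positive eigenvalues $\lambda$. They sum to $1$, so each lies in $(0,1)$. Their eigenvectors span $\mathcal N(A)^\perp=\mathcal R(A^T)$, and $T$ multiplies them by $1-2\lambda\in(-1,1)$. Expanding in an orthonormal eigenbasis gives (i) and (ii). For (iii), apply (i) to $A^T$ with the weights $\alpha_j$, and keep the larger of the two constants. □

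**Remark 1** Formula (39) of [8] prints $2/\omega$ where (5) has $2/\alpha$. This is a misprint, since that step is introduced there as Cimmino's method for $A^Ty=0$ with the weights $\alpha_j$. With the printed factor, the choice $A=I_2$, $\omega_i=1$, $\alpha_j=2$ would give $\mathfrak T=-I$, and the algorithm below would alternate between $2b$ and $0$.

## 3 Cimmino Extended algorithm

**Algorithm Cimmino Extended (CE).** Let $x^0\in\mathbb R^n$, $y^0=b$; for $k=0,1,\dots$ compute

$$y^{k+1}=\mathfrak Ty^k,\qquad b^{k+1}=b-y^{k+1}, \tag{6}$$

$$x^{k+1}=Tx^k+Rb^{k+1}. \tag{7}$$

The vectors $b^k$ do not depend on the $x^k$, so the next lemma will also serve in the constrained case. Put $c=\|R\|\,\|b\|$.

**Lemma 2** *Let $A$ satisfy (2) and let $z\in LSS(A,b)$. Then, for all $x\in\mathbb R^n$ and $k\geq0$,*

$$Tx+Rb^{k+1}-z=T(x-z)-r^k,\qquad \|r^k\|\le c\,q^{k+1}, \tag{8}$$

*where $r^k=R\,\mathfrak T^{k+1}Az\in\mathcal R(A^T)$.*

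**Proof.** By (3) and Lemma 1 (iii), $\mathfrak T$ fixes $b-Az$. Hence

$$b^{k+1}=b-\mathfrak T^{k+1}b=Az-\mathfrak T^{k+1}Az .$$

Multiplying by $R$ and using $RAz=z-Tz$ gives the identity. The bound follows from Lemma 1 (iii) and $\|Az\|\le\|b\|$, and $r^k\in\mathcal R(A^T)$ by (4). □

**Theorem 1** ([8, Th. 3]) *If $A$ satisfies (2), then for every $x^0\in\mathbb R^n$ the CE iterates converge to*

$$z=P_{\mathcal N(A)}(x^0)+x_{LS}\in LSS(A,b).$$

*More precisely, $\|x^k-z\|\le q^k(\|x^0-z\|+ck)$ for $k\ge1$.*

**Proof.** We have $x^0-z\in\mathcal R(A^T)$. By (8) and Lemma 1 (i), every $x^k-z$ stays in this subspace, and $\|x^{k+1}-z\|\le q\|x^k-z\|+cq^{k+1}$. Induction gives the estimate. □

## 4 Constrained Cimmino Extended algorithm

Let $C:\mathbb R^n\to\mathbb R^n$ be nonexpansive and idempotent, that is,

$$\|C(x)-C(y)\|\le\|x-y\|\quad\text{for all }x,y\in\mathbb R^n, \tag{9}$$

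$$C(y)=y\quad\text{for all }y\in\mathcal I(C). \tag{10}$$

These are conditions (57) and (59) of [8].

**Algorithm Constrained Cimmino Extended (CCE).** Let $x^0\in\mathbb R^n$, $y^0=b$; for $k=0,1,\dots$ compute $b^{k+1}$ by (6) and set

$$x^{k+1}=C(Tx^k+Rb^{k+1}). \tag{11}$$

We now prove the main theorem. The proof does not use Theorem 1.

**Theorem 2** ([8, Th. 7]) *Suppose that $A$ satisfies (2), $C$ satisfies (9) and (10), and $\Gamma=LSS(A,b)\cap\mathcal I(C)$ is nonempty. Then for every $x^0\in\mathbb R^n$ the CCE iterates converge to a point of $\Gamma$.*

**Proof.** Put $\varepsilon_k=cq^{k+1}/(1-q)$, so that $\varepsilon_k=\varepsilon_{k+1}+cq^{k+1}$ and $\varepsilon_k\to0$. Every $z\in\Gamma$ satisfies $C(z)=z$. Hence (9), (8) and Lemma 1 (ii) give

$$\|x^{k+1}-z\|+\varepsilon_{k+1}\ \le\ \|T(x^k-z)\|+\varepsilon_k\ \le\ \|x^k-z\|+\varepsilon_k . \tag{12}$$

The right-hand side is therefore nonincreasing in $k$. It converges, and the middle term is squeezed to the same limit. Thus, for every $z\in\Gamma$,

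$$\lim_{k\to\infty}\|T(x^k-z)\|=\lim_{k\to\infty}\|x^k-z\|<\infty . \tag{13}$$

Fix $z\in\Gamma$. By (13) the sequence $\{x^k\}$ is bounded, so a subsequence tends to some $x^*$. Since $C$ is continuous and $C(x^k)=x^k$ for $k\ge1$, we have $x^*=C(x^*)\in\mathcal I(C)$. Along the subsequence, (13) gives $\|T(x^*-z)\|=\|x^*-z\|$, so $Ax^*=Az$ by Lemma 1 (ii). Hence $x^*\in\Gamma$.

We may now use (13) with $x^*$ in place of $z$. It shows that $\|x^k-x^*\|$ converges, and the subsequence shows that the limit is $0$. □

**Remark 2** The proof depends on Cimmino's method only through $T+RA=I$ and the conclusions of Lemma 1. The general iterations of [7] are defined by the conditions

$$T+RA=I,\qquad \mathcal R(R)\subseteq\mathcal R(A^T),\qquad \|TP_{\mathcal R(A^T)}\|<1,$$

and include Kaczmarz's method; see [2, (38)–(40) and Remark 4]. These conditions give Lemma 1 (i), and (ii) follows by Pythagoras' theorem. So the same proof covers every such iteration, provided that $\mathfrak T$ comes from an iteration of this class for $A^T$.

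**Remark 3** In [8, Remark 8] it is conjectured that CCE still converges when $\Gamma$ is empty. Under (9) and (10) alone, this can fail. Let $e=(1,1,1)^T/\sqrt3$, let $A$ be a $2\times3$ matrix whose rows form an orthonormal basis of $e^\perp$, and let all weights be $1$. Then $\|A^j\|^2=2/3$, $\mathfrak T=0$, $R=A^T$ and $T=ee^T$. With $\chi$ the projection of $\mathbb R$ onto $[-1,1]$, define

$$C(x)=\chi(e^Tx)\cos(A_1^Tx)\,e .$$

The continuous, piecewise smooth function $\chi(s)\cos t$ has gradient of norm at most $1$, so (9) holds. The image of $C$ is the segment $[-e,e]$, which $C$ fixes pointwise, so (10) holds. For $b=(\pi,0)^T$ and $x^0=e$, the iterates are $x^k=(-1)^ke$.

## 5 Constrained Cimmino algorithm

The algorithm without correction of the right-hand side is the case $\varepsilon_k=0$ of the preceding argument.

**Algorithm Constrained Cimmino (CC).** Let $x^0\in\mathbb R^n$; for $k=0,1,\dots$ set $x^{k+1}=C(Tx^k+Rb)$.

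Let $\widetilde T=TP_{\mathcal R(A^T)}$. By Lemma 1 (i), $\|\widetilde T\|<1$. As in [8], we may therefore define

$$\Delta=(I-\widetilde T)^{-1}RP_{\mathcal N(A^T)}(b),\qquad \mathcal V=\{z\in\mathcal I(C)\mid z-\Delta\in LSS(A,b)\}.$$

**Theorem 3** *Suppose that $A$ satisfies (2), $C$ satisfies (9) and (10), and $\mathcal V$ is nonempty. Then for every $x^0\in\mathbb R^n$ the CC iterates converge to a point of $\mathcal V$. If $Ax=b$ is consistent, this point is a solution lying in $\mathcal I(C)$.*

**Proof.** The equation $\Delta=\widetilde T\Delta+RP_{\mathcal N(A^T)}(b)$ shows that $\Delta\in\mathcal R(A^T)$. Hence $\widetilde T\Delta=T\Delta$ and $RA\Delta=(I-T)\Delta=RP_{\mathcal N(A^T)}(b)$; compare [2, Lemma 1]. For $z\in\mathcal V$, (3) now gives $RAz=Rb$, that is,

$$Tx+Rb-z=T(x-z)\quad\text{for all }x\in\mathbb R^n .$$

So (12) holds for all $z\in\mathcal V$ with $\varepsilon_k=0$. Moreover, if $z\in\mathcal V$, then every $x^*\in\mathcal I(C)$ with $Ax^*=Az$ belongs to $\mathcal V$. The proof of Theorem 2 therefore applies from (12) onwards, with $\mathcal V$ in place of $\Gamma$. In the consistent case $P_{\mathcal N(A^T)}(b)=0$, so $\Delta=0$. □

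**Remark 4** Theorem 4 of [8] reaches this conclusion under the additional hypothesis that $\|C(x)-C(y)\|=\|x-y\|$ implies $C(x)-C(y)=x-y$. The proof given there needs that hypothesis [8, Remark 5]. We avoid it because accumulation points already lie in $\mathcal I(C)$, so only the equality case for $T$ has to be examined.

## 6 Conclusions

Under the hypotheses of [8], convergence of the Constrained Cimmino Extended algorithm rests on three facts. A trace equal to one locates the spectrum of Cimmino's matrix. The normal equations show that correcting the right-hand side leaves a geometrically small error. Finally, the distance to any constrained least squares solution, increased by the tail of that error, is monotone. The first two facts give the limit and the error bound of the unconstrained extended algorithm, and the same monotonicity argument handles the constrained algorithm without extension.
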